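# Graph Domain Adaptation via Dirichlet Certificates: A Tight Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The target risk of a graph neural network (GNN) is usually bounded by transporting source graphs to target graphs under some graph distance. You et al. (2023) obtained such a bound from two spectral properties of the GNN, *spectral smoothness (SS)* and *maximum frequency response (MFR)*. This paper determines, up to a factor $\sqrt5$, the best domain-divergence term that these two properties can yield. (**i**) We replace the transport of graphs by one Dirichlet energy on the nodes of all graphs, and bound its growth through a GNN of any depth and width. (**ii**) We prove the converse: for every pair of finitely supported domains, GNNs with the prescribed SS and MFR attain the resulting divergence up to $\sqrt5$. (**iii**) For a finite dictionary of filters the divergence is given by a semidefinite program of polynomial size, and one such program approximates it within a logarithm for all Lipschitz filters. (**iv**) No choice of graph distance achieves this: on some domains of $N$-node graphs, every bound that transports graphs loses a factor of order $\sqrt N$.

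## 1 Introduction

A GNN trained on one population of graphs is often deployed on another, such as molecules with new scaffolds or interaction networks of a new species. Graph domain adaptation (GDA) studies the error caused by this change of distribution.

You et al. (2023) bound the error by a Lipschitz constant, expressed through SS and MFR, times a Wasserstein distance whose ground cost is the graph matching distance. Their constant can be sharpened by a known operator inequality (Koke, 2023), and other ground costs are available (Chuang & Jegelka, 2022). All of these bounds charge each pair of graphs for its own worst case, although a single network has to act on all graphs at once. This leads to our question: *given its SS and MFR, how far apart can a GNN actually place two domains?* We answer it in four steps.

(**i**) **A model-based bound without graph matching.** Any Laplacian on the union of the node sets defines an energy. A GNN multiplies this energy's square root by at most its MFR, and adds a term proportional to its SS (Lemma 1). Optimizing the Laplacian gives a divergence $\nu$. The sharpened matching bound is a special case (Corollary 1).

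(**ii**) **Tightness on every instance.** For finitely supported domains, the largest Wasserstein distance between source and target representations lies in $[\nu,\sqrt5\,\nu]$ (Theorem 2). The factor does not depend on the graphs, their size or number, or the filters. The target-risk bound inherits this tightness (Theorem 3).

(**iii**) **Computation.** The matching distance is NP-hard (Grohe et al., 2018), whereas $\nu$ is obtained by semidefinite programming (Lemma 2).

(**iv**) **Separations.** On explicit domains the new bound gains a factor of order $N^{3/2}$ over the sharpened matching bound. On others it gains a factor of order $\sqrt N$ over every valid ground cost (Section 5).

## 2 Related Works

**Stability of spectral GNNs.** Gama et al. (2020) bound the response of a filter to edge perturbations, with an eigenvector-misalignment factor and a quadratic remainder. You et al. (2023) inherit both. In Frobenius norm neither is needed, by a classical estimate (Kittaneh, 1985) that Koke (2023, Section 4) applies to deep GNNs. We treat this sharpening as known and use it as our baseline.

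**Graph distances and GDA.** Wasserstein risk bounds (Shen et al., 2018) have been instantiated with the matching distance (You et al., 2023; Liu et al., 2024) and with the tree mover's distance, which is tractable and tied to a fixed number of hops (Chuang & Jegelka, 2022). Wan et al. (2026) work under a random graph model. Doubly stochastic relaxations of matching (Bento & Ioannidis, 2018; Böker, 2021) come with the closest converses that we know. Böker et al. (2023) prove an $\varepsilon$–$\delta$ equivalence with closeness of GNN outputs, and Sverdlov et al. (2024) construct a GNN that is bi-Lipschitz on graphs of bounded size. These results concern pairs of graphs and do not give a universal constant.

**Origins of the techniques.** Activations contract Dirichlet energies, a fact used for oversmoothing (Cai & Wang, 2020) and, in related form, in control theory (D'Amato et al., 2001). Our separation argument follows the duality for Euclidean embeddings of Linial et al. (1995). To turn a dual solution into a network we adapt the *catalyst* of Belovs & Yolcu (2023) from quantum query complexity. This is an auxiliary state that each step returns, and that starts so small that it may be omitted. Small residual steps with dissipative weights appear in Haber & Ruthotto (2017).

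## 3 Preliminaries

**Problem setup.** A graph $G=(A,X)$ in a family $\mathcal G$ has $N$ nodes after padding, a symmetric shift matrix $A$ and a feature matrix $X$. Let $\Lambda$ be the set of eigenvalues occurring in $\mathcal G$. The domains $\mathbb P_{\rm S},\mathbb P_{\rm T}$ share a labeling function $\hat h:\mathcal G\to[0,1]$. The risks are $\epsilon_{\rm D}(h)=\mathbb E_{\rm D}|h-\hat h|$ for ${\rm D}\in\{{\rm S},{\rm T}\}$. We observe $N_{\rm S}$ labeled and $N_{\rm T}$ unlabeled i.i.d. samples, and $\hat\epsilon_{\rm S}$ is the empirical source risk.

A predictor is $h=g\circ f$, where the GNN $f$ outputs node embeddings and $g$ consists of the readout and the discriminator. We assume that $g$ has values in $[0,1]$ and is $C_g$-Lipschitz for one of

$$\rho_{\rm sum}(Z,Z')=N^{-1/2}\|\mathbf 1^\top(Z-Z')\|_2,\qquad \rho_{\rm set}(Z,Z')=\min_{P}\|Z-PZ'\|_F,$$

where $P$ ranges over permutation matrices. Note that $\rho_{\rm sum}\le\rho_{\rm set}$. Sum and mean pooling have constants $N^{1/2}$ and $N^{-1/2}$ for $\rho_{\rm sum}$, and max pooling has constant $1$ for $\rho_{\rm set}$. We include this constant in $C_g$ in every bound, old or new. Fix either choice and call it $\rho$.

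For a class $\mathcal H$, let $h^*$ attain $\omega=\min_{h\in\mathcal H}\{\epsilon_{\rm S}(h)+\epsilon_{\rm T}(h)\}$. Let $d\le\min\{N_{\rm S},N_{\rm T}\}$ bound the pseudo-dimension of $\{|h-h'|:h\in\mathcal H\}$ for $h'=\hat h$ and for $h'=h^*$. Put

$$\zeta(k,\delta)=\sqrt{\tfrac{4d}{k}\log\tfrac{ek}{d}+\tfrac1k\log\tfrac1\delta}.$$

For either loss class, with probability at least $1-\delta$, no expectation exceeds its $k$-sample mean by more than $\zeta(k,\delta)$ (Mohri et al., 2018, Theorem 11.8).

**Domain adaptation with graph matching.** Write $W_1^{\eta}$ for the optimal transport cost with ground cost $\eta$. For $a,b>0$ let

$$\eta_{a,b}(G,G')=\min_P\big\{a\|X-PX'\|_F+b\|A-PA'P^\top\|_F\big\}.$$

**Theorem 1** (You et al., 2023, Corollary 1 and Lemma 2). Let $f(G)=\sigma(\mathcal S(A)XW)$ with $\|X\|_{\rm op},\|W\|_{\rm op}\le1$ and $\sigma$ pointwise and 1-Lipschitz. Let $\mathcal S$ have Lipschitz constant $C_\lambda$ and maximum modulus $|\mathcal S(\lambda^*)|$. With probability at least $1-\delta$,

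$$\epsilon_{\rm T}(h)\le\hat\epsilon_{\rm S}(h)+\zeta(N_{\rm S},\delta)+2C_gC_f\,W_1^{\eta_{1,1}}(\mathbb P_{\rm S},\mathbb P_{\rm T})+\omega,\tag{1}$$

where $C_f=\max\{C_\lambda K_1+\varepsilon K_2,|\mathcal S(\lambda^*)|\}$. Here $K_1=\sup(1+\tau\sqrt N)$ involves the eigenvector misalignment $\tau$, and $\varepsilon K_2$ accounts for the quadratic remainder.

The baseline of Section 2 replaces $C_fW_1^{\eta_{1,1}}$ by the smaller $W_1^{\eta_{a,b}}$, with $a=|\mathcal S(\lambda^*)|$ and $b=C_\lambda$.

## 4 Methods

### 4.1 Model-Based Bound from a Dirichlet Energy

**Networks.** Fix a dictionary $\mathcal F$ of 1-Lipschitz functions on $\Lambda$ that contains the identity. It may consist of all such functions. A layer splits the columns of its input into groups $Z^1,\dots,Z^K$ and computes

$$Z\mapsto\sigma\big(\,[\,Z^kV_k+S_k(A)Z^kW_k\,]_{k\le K}\big),\qquad S_k\in\mathcal F.\tag{2}$$

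Brackets denote column concatenation, and $\sigma$ applies the same 1-Lipschitz map between Euclidean spaces to every row. The smoothness constant $C_\lambda$ of a general filter is absorbed into $W_k$. With $K=1$ this already covers GCN, GIN and the model of Theorem 1. The MFR and SS of the layer are

$$M=\max_k\sup_{\lambda\in\Lambda}\|V_k+S_k(\lambda)W_k\|_{\rm op},\qquad B=\Big(\sum_k\sup_{G\in\mathcal G}\|Z^k(G)W_k\|_{\rm op}^2\Big)^{1/2}.$$

For $L$ layers we combine them as in the two-layer formula of You et al. (2023, Lemma 4):

$$t_{\rm MFR}=\prod_{l}M_l,\qquad t_{\rm SS}=\sum_lB_l\prod_{j>l}M_j.$$

Let $\mathcal N_{a,b}$ contain the networks of all depths and widths with $t_{\rm MFR}\le a$ and $t_{\rm SS}\le b$. For the full dictionary, the network of Theorem 1 lies in $\mathcal N_{a,b}$ with $a=|\mathcal S(\lambda^*)|$ and $b=C_\lambda$.

**Signals.** Suppose now that $\mathcal G=\{G_1,\dots,G_m\}$ is finite. Arbitrary domains are treated in Theorem 3(b). Put $n=mN$ and $T=\operatorname{diag}(A_1,\dots,A_m)$, and stack the features into one matrix $X$ with $n$ rows. For any such matrix $Z$, write $Z_u$ for the row of node $u$ and $Z[i]$ for the block of graph $i$. Set $\|Z\|_{\max}=\max_i\|Z[i]\|_{\rm op}$.

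A *partition subspace* of $\mathbb R^n$ consists of the vectors that are constant on the classes of some partition of the nodes. Intersections of partition subspaces are partition subspaces. Hence there is a smallest $T$-invariant one that contains the columns of $X$. We call it $\mathcal V$; colour refinement computes its classes. A *signal* is a matrix with columns in $\mathcal V$. By induction over (2), all hidden features are signals.

Let the columns of $O$ be an orthonormal basis of $\mathcal V$, and write $\bar H=O^\top HO$ for an $n\times n$ matrix $H$. Invariance gives $S(T)O=OS(\bar T)$.

**Energies.** A *Laplacian* is a matrix $H=\sum_{u<v}w_{uv}(e_u-e_v)(e_u-e_v)^\top$ with $w_{uv}\ge0$. Its edges may join any two nodes of any graphs. Its energy is

$$|Z|_H^2=\operatorname{tr}(Z^\top HZ)=\sum_{u<v}w_{uv}\|Z_u-Z_v\|^2.$$

We measure how far $H$ is from commuting with a filter. For $S\in\mathcal F$, let $s_-$ and $s_+$ be the minimum and maximum of $S$ on $\Lambda$. Define $\beta_S(H)^2$ as the infimum of $\operatorname{tr}\Sigma$ over matrices $D$, symmetric matrices $R$, and block-diagonal $\Sigma\succeq0$ (one block per graph) such that

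$$D^\top D=\bar H,\qquad s_-I\preceq R\preceq s_+I,\qquad E^\top E\preceq\bar\Sigma,\quad\text{where }E=DS(\bar T)-RD.\tag{3}$$

Put $\beta(H)=\sup_{S\in\mathcal F}\beta_S(H)$. The choice $R=s_-I$ shows that it is finite. Also, $\beta(H)^2$ is homogeneous of degree one in $H$.

□ **Lemma 1.** For every Laplacian $H$ and every $f\in\mathcal N_{a,b}$, the stacked output $Z^f$ satisfies

$$|Z^f|_H\le a|X|_H+b\,\beta(H).$$

Taking $H$ to be the Laplacian of a perfect matching between two graphs recovers the baseline.

**Corollary 1.** For $f\in\mathcal N_{a,b}$ and $G,G'\in\mathcal G$, we have $\rho(f(G),f(G'))\le\eta_{a,b}(G,G')$.

*Proof.* See Appendix A for both statements.

### 4.2 The Optimal Domain Divergence

For a signal $Z$, let

$$\operatorname{OT}(Z)=\min_\pi\sum_{i,j}\pi_{ij}\,\rho(Z[i],Z[j]),$$

where $\pi$ ranges over couplings of $\mathbb P_{\rm S}$ and $\mathbb P_{\rm T}$. Thus $\operatorname{OT}(Z^f)$ is the Wasserstein distance between source and target representations. The best bound on it that holds for all networks with the given SS and MFR is

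$$\Delta_{a,b}=\sup_{f\in\mathcal N_{a,b}}\operatorname{OT}(Z^f).$$

Call a Laplacian $H$ a *certificate* if $\operatorname{OT}(Z)\le|Z|_H$ for every signal $Z$. A large multiple of the complete-graph Laplacian is one. Define

$$\nu_{a,b}(\mathbb P_{\rm S},\mathbb P_{\rm T})^2=\inf_{H\text{ certificate}}\Big\{a^2|X|_H^2+\frac{b^2}4\,\beta(H)^2\Big\}.\tag{4}$$

This program involves no network, depth or activation.

**Theorem 2.** For every finite $\mathcal G$, all distributions $\mathbb P_{\rm S},\mathbb P_{\rm T}$ on it, every dictionary $\mathcal F$ and all $a,b>0$,

$$\nu_{a,b}\le\Delta_{a,b}\le\sqrt5\,\nu_{a,b}.$$

*Proof.* See Appendix B.

The upper bound follows from Lemma 1. For the lower bound, the absence of a cheap certificate yields a catalyst signal $C$ and a signal $Y$ that separates the domains. A small filtering step on $C$, together with a small share of the input, creates enough distance between nodes for a 1-Lipschitz map to enlarge both $C$ and $Y$. Repeating the step grows them geometrically from a negligible seed.

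□ **Lemma 2.** (a) For finite $\mathcal F$, $\nu_{a,b}^2$ is the value of a semidefinite program of size polynomial in $n$ and $|\mathcal F|$.

(b) There is a universal $c_0$ such that, for every dictionary $\mathcal F$,

$$\nu_{a,b}^{\{\rm id\}}\le\nu_{a,b}^{\mathcal F}\le c_0\log(2n)\,\nu_{a,b}^{\{\rm id\}}.$$

*Proof.* See Appendix C.

### 4.3 The Target-Risk Bound

Put $\mathsf D_{a,b}=\min\{\sqrt5\,\nu_{a,b},\,W_1^{\eta_{a,b}}\}$. Theorem 2 and Corollary 1 give $\Delta_{a,b}\le\mathsf D_{a,b}\le\sqrt5\,\Delta_{a,b}$. In the setting of Theorem 1, $\mathsf D_{a,b}\le C_fW_1^{\eta_{1,1}}$.

**Theorem 3.** Let $\mathcal H$ be any class of predictors $g\circ f$ with $f\in\mathcal N_{a,b}$ and $g$ as in Section 3.

(a) If $\mathcal G$ is finite, then $\epsilon_{\rm T}(h)\le\epsilon_{\rm S}(h)+2C_g\mathsf D_{a,b}+\omega$ for all $h\in\mathcal H$. Hence, with probability at least $1-\delta$, for all $h\in\mathcal H$,

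$$\epsilon_{\rm T}(h)\le\hat\epsilon_{\rm S}(h)+\zeta(N_{\rm S},\delta)+2C_g\,\mathsf D_{a,b}(\mathbb P_{\rm S},\mathbb P_{\rm T})+\omega.$$

(b) For arbitrary domains, with probability at least $1-\delta$, for all $h\in\mathcal H$,

$$\epsilon_{\rm T}(h)\le\hat\epsilon_{\rm S}(h)+\zeta(N_{\rm T},\tfrac\delta2)+\sqrt{\tfrac{\log(2/\delta)}{2N_{\rm S}}}+2C_g\,\mathsf D_{a,b}(\hat{\mathbb P}_{\rm S},\hat{\mathbb P}_{\rm T})+\omega,$$

where the divergence is computed on the sampled graphs with their empirical distributions.

(c) Let $\mathcal G$ be finite with $2C_g\max_{G,G'}\eta_{a,b}(G,G')\le1$. For all domains on $\mathcal G$ and every $\varepsilon>0$, there are predictors $h,\hat h$ of the above form such that

$$\epsilon_{\rm T}(h)\ge\epsilon_{\rm S}(h)+\tfrac{2}{\sqrt5}\,C_g\mathsf D_{a,b}-\varepsilon.$$

Here $\omega=0$ for every class containing $\hat h$.

*Proof.* See Appendix D.

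The condition in (c) only keeps the predictions inside $[0,1]$.

## 5 Examples

### 5.1 Every Ground Cost Loses a Factor of Order $\sqrt N$

**Domains.** Take $\rho=\rho_{\rm sum}$ and an $N\times N$ Hadamard matrix $(\chi_{ij})$ with $N\ge2$. Let $G_i$ have no edges, and give its $j$-th node the feature $\chi_{ij}e_j$, so that $\|X_i\|_{\rm op}=1$. The source is uniform on the first $N/2$ graphs and the target is uniform on the others. On these graphs, $\mathcal N_{a,b}$ consists exactly of the $a$-Lipschitz maps $\phi$ applied to each node.

**Results.** Write $\phi(\pm e_j)=\mu_j\pm y_j$, where $\|y_j\|\le a$. Up to a common translation, the pooled embedding of $G_i$ is $z_i=N^{-1/2}\sum_j\chi_{ij}y_j$. Orthogonality gives

$$\frac1N\sum_i\|z_i\|^2=\frac1N\sum_j\|y_j\|^2\le a^2.$$

Transporting through the origin shows that $\nu_{a,b}\le\Delta_{a,b}\le2a$, so $\mathsf D_{a,b}\le2\sqrt5\,a$.

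Now let $\eta$ be *any* ground cost with $\rho(f(G),f(G'))\le\eta(G,G')$ for all $f\in\mathcal N_{a,b}$. Take $\phi$ to be $a$ times the distance to the feature set of $G_i$. It vanishes on $G_i$ and equals $a\sqrt2$ on half the nodes of every other graph. Therefore $\eta(G_i,G_j)\ge a\sqrt{N/2}$ for $i\ne j$, and

$$W_1^\eta(\mathbb P_{\rm S},\mathbb P_{\rm T})\ge a\sqrt{N/2}.$$

This applies even to the exact pairwise worst case. The mechanism resembles the Fourier-analytic obstructions to embedding transport metrics (Khot & Naor, 2006).

### 5.2 Graphs That Are Far Apart under Every Matching

**Domains.** Let the domains be point masses at $G_1$ and $G_2$, with the same feature on all nodes. Let $\bar d_i$ and $v_i$ be the mean and variance of the degrees of $G_i$.

**Results.** Appendix E gives a certificate with $|X|_H=0$ and, for every dictionary,

$$\beta(H)^2\le(\bar d_1-\bar d_2)^2+4v_1+4v_2.\tag{5}$$

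For $N=2k\ge10$, let $G_1$ be $K_{k,k}$ minus an edge. Let $G_2$ be two copies of $K_k$ joined by a perfect matching, minus a clique edge. Colour refinement distinguishes them, since only in $G_2$ do the two low-degree nodes have a common neighbour. We have $\bar d_1=\bar d_2$ and $v_i\le2/N$, so

$$\mathsf D_{a,b}\le2\sqrt5\,b/\sqrt N.$$

Before the deletions, the smallest eigenvalues are $-k$ and $-2$, and each deletion moves an eigenvalue by at most $1$. Weyl's inequality thus gives $W_1^{\eta_{a,b}}\ge b(N/2-4)$. The same holds if matching is measured in operator norm.

## 6 Conclusions

The largest domain shift that a GNN with given SS and MFR can produce is determined, up to $\sqrt5$, by a convex program over Laplacians. The resulting divergence term never exceeds that of You et al. (2023), and it can be polynomially smaller than any transport of graphs.

The upper bounds cover every network of the form (2). The lower bound concerns the class as a whole on finite supports, and it uses deep networks with root weights $V_k$ and vector-valued node maps. We do not claim tightness for a fixed shallow architecture. The sampling terms are standard, and we have not evaluated the program numerically.

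# Appendix

Throughout, $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and $\operatorname{sym}U=(U+U^\top)/2$. We extend each $S\in\mathcal F$ to a 1-Lipschitz function on $\mathbb R$ and clip it to $[s_-,s_+]$. This does not change it on $\Lambda$.

## A Proof for Lemma 1 and Corollary 1

*Lemma 1.* Consider one group of one layer, with input signal $Z=O\bar Z$, filter $S$ and weights $V,W$. Let $(D,R,\Sigma)$ satisfy (3). Then $|Z|_H=\|D\bar Z\|_F$ and

$$D\big(\bar ZV+S(\bar T)\bar ZW\big)=\big(D\bar ZV+RD\bar ZW\big)+E\bar ZW.$$

In an eigenbasis of $R$, the first term multiplies each row of $D\bar Z$ by $V+xW$ for some $x\in[s_-,s_+]$. The function $x\mapsto\|V+xW\|_{\rm op}$ is convex and at most $M$ at both endpoints. So the first term has norm at most $M|Z|_H$.

For the second term put $U=ZW$. Then

$$\|E\bar ZW\|_F^2\le\operatorname{tr}(U^\top\Sigma U)=\sum_i\operatorname{tr}\big(\Sigma_i\,U[i]U[i]^\top\big)\le\|U\|_{\max}^2\operatorname{tr}\Sigma.$$

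Taking the infimum over (3) gives

$$|ZV+S(T)ZW|_H\le M|Z|_H+\beta(H)\|ZW\|_{\max}.$$

Energies add over groups, so Minkowski's inequality bounds the whole pre-activation by $M|Z|_H+B\beta(H)$, with $Z$ now the whole input. The map $\sigma$ increases no distance between rows, and hence does not increase the energy. Induction over the layers proves the lemma. ∎

*Corollary 1.* We use two observations, which are needed again in Appendix E.

First, (3) may be checked without bars. Suppose that $H=D_0^\top D_0$ and that $E_0=D_0S(T)-RD_0$ satisfies $E_0^\top E_0\preceq\Sigma$. Then $D=D_0O$ has $D^\top D=\bar H$ and $E=E_0O$, so $E^\top E\preceq\bar\Sigma$.

Second, for symmetric $R,T'$ and any $D$, we have the classical estimate

$$\|DS(T')-S(R)D\|_F\le\|DT'-RD\|_F.\tag{6}$$

Indeed, in eigenbases of $R$ and $T'$ the two matrices have entries $(S(\lambda_j)-S(r_i))D_{ij}$ and $(\lambda_j-r_i)D_{ij}$.

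For $i\ne j$ and a permutation $P$, let $D_0z=z[i]-Pz[j]$. Then $H=D_0^\top D_0$ is a Laplacian. With $R=S(A_i)$ we get $E_0z=(S(A_i)P-PS(A_j))z[j]$, so $\Sigma=E_0^\top E_0$ is block-diagonal. By (6), $\beta(H)\le\|A_i-PA_jP^\top\|_F$. Since $|Z|_H=\|Z[i]-PZ[j]\|_F\ge\rho(Z[i],Z[j])$, the claim follows from Lemma 1 by minimizing over $P$. ∎

## B Proof for Theorem 2

Put $c=b/2$ and $\Psi(H)=a^2|X|_H^2+c^2\beta(H)^2$. For a certificate $H$ and $f\in\mathcal N_{a,b}$, Lemma 1 and Cauchy–Schwarz give

$$\operatorname{OT}(Z^f)\le|Z^f|_H\le a|X|_H+2c\,\beta(H)\le\sqrt{5\Psi(H)}.\tag{7}$$

This proves the upper bound. For the lower bound we may assume $\nu_{a,b}>0$. Fix $0<\gamma<\nu_{a,b}$. We show that $\Delta_{a,b}\ge\gamma$.

**Step 1: a semidefinite form of $\beta_S$.** Write $F=S(\bar T)$. We claim that $\beta_S(H)^2$ is the infimum of $\operatorname{tr}\Sigma$ over symmetric $J$ and block-diagonal $\Sigma\succeq0$ with

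$$s_-\bar H\preceq J\preceq s_+\bar H,\qquad\begin{pmatrix}\bar H&\bar HF-J\\F\bar H-J&\bar\Sigma\end{pmatrix}\succeq0.\tag{8}$$

Given (3), take $J=D^\top RD$. The block matrix then dominates the Gram matrix $[D,E]^\top[D,E]$.

Conversely, given (8), take $D=\bar H^{1/2}$ and $R=s_-I+D^+(J-s_-\bar H)D^+$, where $D^+$ is the pseudoinverse. The first constraint shows that $J$ vanishes on $\ker D$. Hence $DRD=J$ and $s_-I\preceq R\preceq s_+I$. The matrix $E=DF-RD$ satisfies $DE=\bar HF-J$, and its range lies in that of $D$. Testing the block matrix on a vector $(y,z)$ with $Dy=-Ez$ gives $\|Ez\|^2\le z^\top\bar\Sigma z$. This proves the claim. It also shows that $D$ may be taken square.

**Step 2: the dual of $\beta_S$.** A *move* is a tuple $(S,Z,V,W)$, with $S\in\mathcal F$, a signal $Z$ and square matrices $V,W$, such that

$$\|ZW\|_{\max}\le1,\qquad\operatorname{sym}(V+xW)\preceq0\quad\text{for all }x\in[s_-,s_+].$$

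Write $\dot Z=ZV+S(T)ZW$. We claim that

$$\beta(H)^2\le\sup_{\rm moves}\big\{2\langle Z,H\dot Z\rangle-|Z|_H^2\big\}.\tag{9}$$

Fix $S$. The Lagrange dual of (8) maximizes

$$2\operatorname{tr}(\bar HF\,\Xi)-2\langle\bar H,\,s_+Q_+-s_-Q_-\rangle-\langle\bar H,\Gamma\rangle\tag{10}$$

subject to

$$\begin{pmatrix}\Gamma&-\Xi^\top\\-\Xi&\Theta\end{pmatrix}\succeq0,\qquad Q_\pm\succeq0,\qquad\operatorname{sym}\Xi=Q_+-Q_-,$$

and to each diagonal block of $O\Theta O^\top$ being $\preceq I$. Here $2Q_+$ and $2Q_-$ are the multipliers of $J\preceq s_+\bar H$ and $s_-\bar H\preceq J$.

The primal is feasible. The dual is strictly feasible at $\Gamma=Q_\pm=I$, $\Theta=I/2$, $\Xi=0$. By Slater's theorem the two values agree. Mixing with this point shows that we may restrict the supremum to $\Gamma\succ0$. For such a dual point set

$$Z=O\Gamma^{1/2},\qquad W=\Gamma^{-1/2}\,\Xi\,\Gamma^{-1/2},\qquad V=-\Gamma^{-1/2}(s_+Q_+-s_-Q_-)\Gamma^{-1/2}.$$

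The Schur complement gives $(ZW)(ZW)^\top=O\,\Xi\Gamma^{-1}\Xi^\top O^\top\preceq O\Theta O^\top$, so $\|ZW\|_{\max}\le1$. For $x\in[s_-,s_+]$,

$$\Gamma^{1/2}\operatorname{sym}(V+xW)\,\Gamma^{1/2}=(x-s_+)Q_++(s_--x)Q_-\preceq0.$$

So this is a move. Substitution shows that $2\langle Z,H\dot Z\rangle-|Z|_H^2$ equals (10), which proves (9).

**Step 3: separation.** For a pair of nodes $\{u,v\}$ write $\partial Z=Z_u-Z_v$. We claim that there are finitely many moves $(S_k,Z_k,V_k,W_k)$, weights $\xi_k\ge0$ of sum $1$, and a signal $Y$ with $\operatorname{OT}(Y)\ge\gamma$, such that for every pair

$$a^2\|\partial X\|^2+c^2\sum_k\xi_k\big(2\langle\partial Z_k,\partial\dot Z_k\rangle-\|\partial Z_k\|^2\big)-\|\partial Y\|^2\ge0.\tag{11}$$

All terms vanish on pairs within one class of $\mathcal V$. Let $\mathcal P$ be the set of the remaining pairs. Let $\mathcal C\subseteq\mathbb R^{\mathcal P}$ consist of the vectors that are coordinatewise at most the left side of (11), for some choice of moves, weights and $Y$ with $\operatorname{OT}(Y)\ge\gamma$.

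Since $\nu_{a,b}>0$, the matrix $H=0$ is not a certificate. So some signal has positive $\operatorname{OT}$, and $\mathcal P$ and $\mathcal C$ are nonempty.

The set $\mathcal C$ is convex. Indeed, both choices of $\rho$ satisfy

$$\rho([U,U'],[\tilde U,\tilde U'])^2\ge\rho(U,\tilde U)^2+\rho(U',\tilde U')^2.\tag{12}$$

With concavity of the square root, this gives $\operatorname{OT}([\sqrt t\,Y,\sqrt{1-t}\,Y'])\ge t\operatorname{OT}(Y)+(1-t)\operatorname{OT}(Y')$. The squared row distances of this concatenation are the corresponding convex combinations.

Suppose that $0\notin\mathcal C$. Then some $w\ne0$ has $\langle w,x\rangle\le0$ for all $x\in\mathcal C$. Since $\mathcal C$ is closed under decreasing coordinates, $w\ge0$. Let $H$ be the Laplacian with weights $w$. By (9),

$$\Psi(H)\le\kappa:=\inf\{|Y|_H^2:Y\text{ a signal},\ \operatorname{OT}(Y)\ge\gamma\}.$$

If $\kappa>0$, then $\gamma^2H/\kappa$ is a certificate by homogeneity. Its value in (4) is at most $\gamma^2<\nu_{a,b}^2$, a contradiction.

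If $\kappa=0$, then $HX=0$ and $\beta_{\rm id}(H)=0$. For $z\in\ker\bar H$, every triple in (3) with $S={\rm id}$ gives

$$(\bar Tz)^\top\bar H(\bar Tz)=\|Ez\|^2\le\|z\|^2\operatorname{tr}\Sigma.$$

Taking the infimum shows that $\bar Tz\in\ker\bar H$. Thus $\mathcal V\cap\ker H$ is $T$-invariant and contains the columns of $X$. It is a partition subspace, because the kernel of a Laplacian is one. It is strictly smaller than $\mathcal V$, because $w$ joins two different classes. This contradicts the minimality of $\mathcal V$.

Hence $0\in\mathcal C$, which is (11). Put $C^k=c\sqrt{\xi_k}\,Z_k$, $C=[C^k]_k$ and $\dot C=[c\sqrt{\xi_k}\,\dot Z_k]_k$. Then

$$2\langle\partial C,\partial\dot C\rangle\ge\|\partial C\|^2+\|\partial Y\|^2-a^2\|\partial X\|^2,\qquad\sum_k\|C^kW_k\|_{\max}^2\le c^2.\tag{13}$$

**Step 4: the network.** All data in (13) are now fixed. For a large integer $L$ put

$$\theta=L^{-2/3},\qquad t_l=(1+\theta)^{(l-L)/2},\qquad U_l^*=\big[\,t_lC,\ \sqrt{1-t_l^2}\;aX,\ t_lY\,\big]\quad(0\le l\le L).$$

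Let $\mathcal L$ be the linear part of a layer (2) that uses the filter $S_k$ and the weights $I+\theta V_k$, $\theta W_k$ on the columns of $C^k$, and the identity on the remaining columns. Since $\operatorname{sym}(V_k+S_k(\lambda)W_k)\preceq0$, its MFR satisfies $1\le M\le(1+K_0^2\theta^2)^{1/2}$, where $K_0=\max_{k,\lambda}\|V_k+S_k(\lambda)W_k\|_{\rm op}$. As $L\theta^2\to0$, we have $M^L\to1$. Diagonalizing $T$ shows that $\mathcal L$ is $M$-Lipschitz in Frobenius norm.

The first block of $\mathcal LU_l^*$ is $t_l(C+\theta\dot C)$. For $l<L$ and every pair of nodes, (13) and $t_{l+1}^2=(1+\theta)t_l^2$ give

$$\begin{aligned}\|\partial(\mathcal LU_l^*)\|^2&\ge t_l^2\big(\|\partial C\|^2+2\theta\langle\partial C,\partial\dot C\rangle+\|\partial Y\|^2\big)+(1-t_l^2)a^2\|\partial X\|^2\\&\ge t_{l+1}^2\big(\|\partial C\|^2+\|\partial Y\|^2\big)+(1-t_{l+1}^2)a^2\|\partial X\|^2\\&=\|\partial U_{l+1}^*\|^2.\end{aligned}$$

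So sending each row of $\mathcal LU_l^*$ to the same row of $U_{l+1}^*$ is well defined and 1-Lipschitz. By Kirszbraun (1934), a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. Call the extension $\sigma_{l+1}$.

The network first computes $U_0=[0,aX,0]$, by a layer with MFR $a$ and SS $0$. It then computes $U_{l+1}=\sigma_{l+1}(\mathcal LU_l)$. Using $1-\sqrt{1-t_0^2}\le t_0$, we obtain for all $l\le L$

$$\|U_l-U_l^*\|_F\le e_L:=M^L\,t_0\,\|[C,aX,Y]\|_F.$$

Since $t_0=\exp(-(\tfrac12+o(1))L^{1/3})$, we have $Le_L\to0$.

By (13), the SS of the layer applied to $U_l$ is at most $\theta(ct_l+e_L\max_k\|W_k\|_{\rm op})$. Moreover,

$$\theta\sum_{l<L}t_l\le\frac{\theta}{\sqrt{1+\theta}-1}=\sqrt{1+\theta}+1\to2.$$

Therefore $t_{\rm MFR}\le a+o(1)$ and $t_{\rm SS}\le2c+o(1)=b+o(1)$.

Append a layer that keeps the last block and multiplies it by a factor $1-o(1)$, chosen so that both budgets hold exactly. The resulting networks lie in $\mathcal N_{a,b}$, and their outputs converge to $Y$. By continuity, $\Delta_{a,b}\ge\operatorname{OT}(Y)\ge\gamma$. Letting $\gamma\uparrow\nu_{a,b}$ completes the proof. ∎

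## C Proof for Lemma 2

(a) The constraints (8) are jointly linear in $(H,J,\Sigma)$. Use one pair $(J_S,\Sigma_S)$ per filter and minimize $a^2\langle H,XX^\top\rangle+c^2t$ subject to $t\ge\operatorname{tr}\Sigma_S$ for all $S$. It remains to express that $H$ is a certificate.

Introduce a coupling $\pi$ and scalars $\alpha_{ij},\tau_{ij}$ with

$$\begin{pmatrix}\alpha_{ij}&\pi_{ij}\\\pi_{ij}&\tau_{ij}\end{pmatrix}\succeq0,\qquad\sum_{i,j}\tau_{ij}\le1.$$

For $\rho_{\rm sum}$, let $Q_{ij}$ be the matrix of the form $\alpha_{ij}N^{-1}(\mathbf 1^\top z[i]-\mathbf 1^\top z[j])^2$. For $\rho_{\rm set}$, use the form $\sum_{u,v}P^{ij}_{uv}(z[i]_u-z[j]_v)^2$, where the variable $P^{ij}\ge0$ has all row and column sums equal to $\alpha_{ij}$. Let $\mathcal Q$ be the convex set of the resulting sums $Q=\sum_{i,j}Q_{ij}$.

For a signal $Z$ write $\rho_{ij}=\rho(Z[i],Z[j])$. Cauchy–Schwarz, with Birkhoff's theorem in the case of $\rho_{\rm set}$, gives

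$$\langle Q,ZZ^\top\rangle\ge\sum\alpha_{ij}\rho_{ij}^2\ge\Big(\sum\pi_{ij}\rho_{ij}\Big)^2\ge\operatorname{OT}(Z)^2.$$

Equality is approached by taking an optimal $\pi$ and optimal permutations, with $\tau_{ij}\propto\pi_{ij}(\rho_{ij}+\varepsilon)$ and $\alpha_{ij}=\pi_{ij}^2/\tau_{ij}$ on the support of $\pi$. Hence $\operatorname{OT}(Z)^2=\inf_{Q\in\mathcal Q}\langle Q,ZZ^\top\rangle$.

We impose $\bar H\succeq\bar Q$ with $Q\in\mathcal Q$. This makes $H$ a certificate. Conversely, let $H$ be a certificate. The minimax theorem, applied to $\mathcal Q$ and the compact convex set of trace-one Gram matrices of signals, gives $\inf_Q\lambda_{\max}(\bar Q-\bar H)\le0$. Both $Q$ and $H$ annihilate $\mathbf 1\in\mathcal V$. So for every $\varepsilon>0$, the Laplacian $H+\varepsilon H_0$ with $H_0=I-\mathbf 1\mathbf 1^\top/n$ meets the imposed constraint. Feasible points of (8) add, so $\Psi(H+\varepsilon H_0)\le\Psi(H)+\varepsilon\Psi(H_0)$. The optimal value is therefore $\nu_{a,b}^2$.

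(b) The first inequality holds because ${\rm id}\in\mathcal F$. For the second it suffices to prove $\beta_S(H)\le\ell\,\beta_{\rm id}(H)$ with $\ell=O(\log2n)$. We use two published results.

- For 1-Lipschitz $S$, self-adjoint $A$ and $1<p<\infty$, the Schatten norms satisfy $\|[S(A),x]\|_p\le C\frac{p^2}{p-1}\|[A,x]\|_p$ with a universal $C$ (Caspers et al., 2014).
- If entrywise multiplication by $(m_{ij})$ has norm at most $\ell$ for the operator norm, then $m_{ij}=\langle\varphi_i,\psi_j\rangle$ for vectors with $\|\varphi_i\|\le\ell$ and $\|\psi_j\|\le1$ (Paulsen, 2002, Chapter 8). For real $m$ the vectors may be taken real.

Let $(D,R,\Sigma)$ satisfy (3) for the identity filter, with $D$ square. Let $r_i$ and $\lambda_j$ be the distinct eigenvalues of $R$ and $\bar T$. There are at most $n$ of each. Put

$$m_{ij}=\frac{S(\lambda_j)-S(r_i)}{\lambda_j-r_i}.$$

If the two sets are disjoint, apply the first result to $A=\operatorname{diag}(r)\oplus\operatorname{diag}(\lambda)$, to matrices $x$ supported on one off-diagonal block, and to $p=2+\log n$. Since $\|\cdot\|_{\rm op}\le\|\cdot\|_p\le n^{1/p}\|\cdot\|_{\rm op}$ on such matrices, multiplication by $m$ has norm at most $\ell=O(\log2n)$. If the sets meet, perturb the $r_i$ and pass to a subsequential limit. This defines the missing entries and preserves the bound.

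Factor $m_{ij}=\sum_s\varphi_s(r_i)\psi_s(\lambda_j)$ by the second result, and extend $\psi_s$ by zero to the other eigenvalues of $T$. With $E=D\bar T-RD$,

$$E':=DS(\bar T)-S(R)D=\sum_s\varphi_s(R)\,E\,\psi_s(\bar T).$$

Cauchy–Schwarz gives $\|E'z\|^2\le\ell^2\sum_s\|E\psi_s(\bar T)z\|^2\le z^\top\overline{\Sigma'}z$, where $\Sigma'=\ell^2\sum_s\psi_s(T)\Sigma\,\psi_s(T)$. This matrix is block-diagonal and positive semidefinite, and $\operatorname{tr}\Sigma'\le\ell^2\operatorname{tr}\Sigma$. So $(D,S(R),\Sigma')$ satisfies (3) for $S$, as required. ∎

## D Proof for Theorem 3

Consider two distributions on a finite family, and let $h,h'\in\mathcal H$ have stacked embeddings $Z,Z'$. For every coupling $\pi$,

$$\mathbb E_{\rm T}|h-h'|-\mathbb E_{\rm S}|h-h'|\le C_g\sum_{i,j}\pi_{ij}\big(\rho(Z[i],Z[j])+\rho(Z'[i],Z'[j])\big).$$

By Corollary 1, the minimum of the right side over $\pi$ is at most $2C_gW_1^{\eta_{a,b}}$. By (12) and (7), for every certificate $H$ it is also at most

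$$\sqrt2\,C_g\operatorname{OT}([Z,Z'])\le\sqrt2\,C_g\big(|Z|_H^2+|Z'|_H^2\big)^{1/2}\le2C_g\sqrt{5\Psi(H)}.$$

Therefore

$$\mathbb E_{\rm T}|h-h'|\le\mathbb E_{\rm S}|h-h'|+2C_g\mathsf D_{a,b}.\tag{14}$$

(a) Combine (14) for $h'=h^*$ with $\epsilon_{\rm T}(h)\le\epsilon_{\rm T}(h^*)+\mathbb E_{\rm T}|h-h^*|$ and $\mathbb E_{\rm S}|h-h^*|\le\epsilon_{\rm S}(h)+\epsilon_{\rm S}(h^*)$. Then apply the uniform deviation bound of Section 3 to $\epsilon_{\rm S}(h)$.

(b) Restricting $\mathcal G$ to the sampled graphs increases neither $t_{\rm MFR}$ nor $t_{\rm SS}$. So (14) holds for the empirical distributions. With probability at least $1-\delta/2$, for all $h$,

$$\mathbb E_{\rm T}|h-h^*|\le\hat{\mathbb E}_{\rm T}|h-h^*|+\zeta(N_{\rm T},\delta/2).$$

By Hoeffding's inequality, $\hat\epsilon_{\rm S}(h^*)\le\epsilon_{\rm S}(h^*)+\sqrt{\log(2/\delta)/(2N_{\rm S})}$ with probability at least $1-\delta/2$. On both events, conclude as in (a), using $\hat{\mathbb E}_{\rm S}|h-h^*|\le\hat\epsilon_{\rm S}(h)+\hat\epsilon_{\rm S}(h^*)$.

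(c) By Theorem 2, choose $f\in\mathcal N_{a,b}$ with $2C_g\operatorname{OT}(Z^f)\ge2C_g\nu_{a,b}-\varepsilon$. Kantorovich duality gives a 1-Lipschitz function $\phi$ on the finite set $f(\mathcal G)$ with minimum $0$ and

$$\mathbb E_{\rm T}\,\phi\circ f-\mathbb E_{\rm S}\,\phi\circ f=\operatorname{OT}(Z^f).$$

Corollary 1 and the hypothesis give $\phi\le1/(2C_g)$. Extend $\phi$ to a 1-Lipschitz function with values in $[0,1/(2C_g)]$. Set $h=\frac12+C_g\,\phi\circ f$ and $\hat h=\frac12-C_g\,\phi\circ f$. Then $\epsilon_{\rm T}(h)-\epsilon_{\rm S}(h)=2C_g\operatorname{OT}(Z^f)$. The claim follows from $\nu_{a,b}\ge\mathsf D_{a,b}/\sqrt5$. ∎

## E Proof for Inequality (5)

Let $H$ join every node of $G_1$ to every node of $G_2$ with weight $1/N$. Then $|Z|_H^2$ is the average of $\|Z[1]-PZ[2]\|_F^2$ over all permutations. So $H$ is a certificate, and $|X|_H=0$.

Put $e=\mathbf 1/\sqrt N$, $\Pi=I-ee^\top$ and $\bar d=(\bar d_1+\bar d_2)/2$. We have $H=D_0^\top D_0$ for

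$$D_0z=\big(\Pi z[1],\ \Pi z[2],\ e^\top z[1]-e^\top z[2]\big).$$

With $R_0=\operatorname{diag}(\Pi A_1\Pi,\ \Pi A_2\Pi,\ \bar d)$,

$$(D_0T-R_0D_0)z=\big(\Pi A_1ee^\top z[1],\ \ \Pi A_2ee^\top z[2],\ \ e^\top(A_1-\bar dI)z[1]-e^\top(A_2-\bar dI)z[2]\big).$$

Since $\|\Pi A_ie\|^2=v_i$ and $\|(A_i-\bar dI)e\|^2=v_i+(\bar d_i-\bar d)^2$,

$$\|D_0T-R_0D_0\|_F^2=2v_1+2v_2+\tfrac12(\bar d_1-\bar d_2)^2.$$

For $S\in\mathcal F$, take $R=S(R_0)$ and split $E_0=D_0S(T)-RD_0=[E_1,E_2]$ by graph. Then $E_0^\top E_0\preceq\Sigma:=2\operatorname{diag}(E_1^\top E_1,E_2^\top E_2)$. By (6),

$$\operatorname{tr}\Sigma=2\|E_0\|_F^2\le(\bar d_1-\bar d_2)^2+4v_1+4v_2.$$

The first observation in the proof of Corollary 1 now gives (5). ∎
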